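# The Price of Distribution in Kalman Filtering under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many communication rounds per sampling interval a sensor network needs in order to approach the centralized minimax predictor, when the actual model lies at each time step in a Kullback-Leibler ball about a linear Gaussian one. Each node predicts its own block of the state, the radius of the ball is proportional to the number of nodes, and the criterion is the long-run mean square error. For uniformly bounded and uniformly detectable models with nearest-neighbor dynamics and nondegenerate local noises, we construct a predictor with $L$ rounds whose worst-case error is within a factor $1+O(L^{-2})$ of the centralized optimum. The constant does not depend on the graph, its size or the tolerance. For large tolerances this rate is the best possible over the class, even for nonlinear algorithms with unlimited messages. Below a critical tolerance the loss is exponentially small. For a diffusing field observed by weak sensors on $d$-dimensional networks, the critical tolerance is finite if and only if $d>1$, and above it the loss in large networks has exact order $L^{-(d+2)}$.

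## I. Introduction

A sensor network which monitors a physical field or a power grid has a state whose dimension grows with the network. Collecting all measurements at one processor within a sampling interval is then out of reach. Distributed Kalman filters replace this step by a few exchanges between neighbors, as in consensus filters [1], diffusion filters [2] and filters for spatially distributed states [3]. When the model is exact, little is lost. The optimal gains of spatially invariant systems decay exponentially with distance [4], [5]. For the dual regulator problem on graphs of subexponential growth, Shin et al. [6] proved that truncating the gain at $L$ hops has a cost exponentially small in $L$; see [7], [8] for later developments.

In practice the model is not exact. Risk-sensitive filters [9] protect against modeling errors measured by relative entropy [10], [11]. Levy and Nikoukhah [12] imposed a separate relative entropy tolerance at each time step. Zorzi [13] brought their formulation to sensor networks. He proposed a robust diffusion filter, evaluated it under the least favorable model of the centralized problem, and studied its convergence for small tolerances under local observability.

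This leaves open how close any distributed algorithm can come to the centralized robust optimum, and how the answer depends on the tolerance. The known decay estimates do not settle the question, because they need a conditioning margin which is uniform in the size of the network. The minimax problem selects its own risk sensitivity parameter, and in a large network it may select one arbitrarily close to breakdown.

We answer the question for networks in which each node predicts its own block of the state. This differs from [13], where every node predicts one common state. Let $\rho_L(c)$ be the relative excess of the best worst-case error achievable with $L$ rounds over the centralized one, when the tolerance per node is $c$. For the class of bounded, detectable, locally coupled models defined in Section II, we prove the following.

1. For all large $L$ we have $\rho_L(c)\le\kappa/L^2$, with one constant $\kappa$ for all graphs and all tolerances. No local observability is needed. Below a positive critical tolerance the decay is exponential (Proposition 4.3).
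2. For every sufficiently large $c$, the rate $L^{-2}$ cannot be improved over the class (Proposition 5.2).
3. For a diffusing field with weak sensors on $d$-dimensional networks, the critical tolerance is finite exactly when $d>1$. Above it, the large-network loss has order $L^{-(d+2)}$ (Proposition 4.4).

For such a field on a large two-dimensional torus, relative accuracy $\eta$ takes $O(\log(1/\eta))$ rounds below the critical tolerance and order $\eta^{-1/4}$ rounds above it. All our lower bounds hold under the centralized least favorable model, which is the type of criterion used in [13].

The centralized solution is a steady-state version of known results [9]–[12], [14]. Polynomial approximation of the inverse of a banded operator goes back to [15], and its use on a space-time graph to [6]; our exponential estimate is of that type. The mechanism of the transition is analogous to condensation in the spherical model [16]. To our knowledge, the bound uniform in the tolerance, the transition in the communication cost and the matching lower bounds are new.

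Section II states the problem and solves its centralized version. Section III presents the algorithm, and Section IV analyzes its performance and the transition. Section V contains two examples, and Section VI concludes.

## II. Background

Consider a connected undirected graph with $N$ nodes. Node $k$ has a state $x_{k,t}$ and a measurement $y_{k,t}$, which we stack into $x_t\in\mathbb R^n$ and $y_t$. The nominal model is
$$x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
where $u_t=[\,w_t^T\;v_t^T\,]^T$ is normalized white Gaussian noise. Put $Q=BB^T$ and $S=C^TC$. A matrix has *range* $m$ if its $(k,l)$ block vanishes whenever $\operatorname{dist}(k,l)>m$.

For $M\ge1$, the class $\mathbb M(M)$ consists of the networks such that:

- $A$ has range one, $B$ and $C$ are block diagonal, and $1\le\dim x_{k,t}\le M$;
- $B$ is invertible and $\|A\|,\|B\|,\|B^{-1}\|,\|C\|\le M$;
- some matrix $G_0$, of any range, satisfies $\|G_0\|\le M$ and $\sum_{j\ge0}\|(A-G_0C)^j\|\le M$.

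The last condition is detectability of the whole network. Throughout, $\kappa$ denotes a positive constant which depends only on $M$ and may change from line to line. We write $a\asymp b$ if $b/\kappa\le a\le\kappa b$.

Let $z_t=[\,x_{t+1}^T\;y_t^T\,]^T$ and $Y_t=\{y_0,\dots,y_t\}$, and let $\phi_t(z_t|x_t)$ be the nominal transition density. An actual model consists of a law of $x_0$ with finite second moment, and of densities $\tilde\phi_t(z_t|x_t,Y_{t-1})$ of $z_t$ given the past. It is *admissible* if, almost surely and for every $t$,
$$\tilde{\mathbb E}[\log(\tilde\phi_t/\phi_t)\,|\,Y_{t-1}]\le Nc, \tag{2}$$
where $\tilde{\mathbb E}$ is the actual expectation and $c>0$. The factor $N$ is the natural one, since the divergences of independent modeling errors at the nodes add up. Under any actual model, (1) defines $u_t$.

A predictor *uses $L$ rounds* if $\hat x_{k,t+1}$ is a measurable function of the measurements $y_{l,t-j}$, $j\geq 0$, with $\operatorname{dist}(k,l)\le(j+1)L$. This covers every algorithm with $L$ exchanges between neighbors per sampling interval, whatever its messages and memory. Its performance is
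$$\overline{\mathrm{MSD}}=\limsup_{\tau\to\infty}\frac1{N\tau}\sum_{t=1}^{\tau}\tilde{\mathbb E}\|x_t-\hat x_t\|^2 .$$
Let $J_L(c)$ be the infimum, over such predictors, of the supremum of $\overline{\mathrm{MSD}}$ over admissible models. Let $J(c)$ be the same quantity when $\hat x_{t+1}$ may be any function of $Y_t$. The *price of distribution* is
$$\rho_L(c)=J_L(c)/J(c)-1 .$$

*Remark 1:* In [12], [13] a one-step problem is solved at each time, with the conditional law of $x_t$ taken to be the Gaussian law propagated by the filter. Here the cost is the long-run error, and (2) is evaluated under the actual law. The optimal gain has the same form, but the relation between the tolerance and the risk sensitivity parameter is different.

Below, $\oint$ denotes the mean over the unit circle.

**Proposition 2.1.** *Suppose that the error of a linear predictor is $T(z)u$ plus an exponentially decaying linear function of $x_0$, where $T$ is causal and exponentially stable. If $\theta>0$ and $\theta\|T\|_\infty^2<1$, then under every admissible model*
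$$\overline{\mathrm{MSD}}\le\frac{2Nc+\mathcal I_\theta(T)}{N\theta},\qquad \mathcal I_\theta(T):=-\oint\log\det(I-\theta TT^*).$$

*Proof:* By the chain rule and (2), the divergence of the law of $\mathbf u=(u_0,\dots,u_{\tau-1})$ from $\mathcal N(0,I)$ is at most $\tau Nc$. Let $\mathbf T$ be the block Toeplitz matrix of $T$ on this horizon. The inequality $\tilde{\mathbb E}g\le\mathbb D_{KL}+\log\mathbb Ee^g$ gives
$$\theta\,\tilde{\mathbb E}\|\mathbf T\mathbf u\|^2\le2\tau Nc-\log\det(I-\theta\mathbf T\mathbf T^T).$$
The matrix $\mathbf T\mathbf T^T$ is dominated by the Toeplitz matrix of $TT^*$. Since $-\log(1-\theta x)$ is increasing and convex, Jensen's inequality bounds the last term by $\tau\mathcal I_\theta(T)$. The transient does not affect the time average. ∎

Define the self-adjoint operator $\mathcal H$ on sequences $\xi=(\xi_0,\xi_1,\dots)\in\ell^2(\mathbb R^n)$ by
$$\langle\xi,\mathcal H\xi\rangle=\sum_{j\ge0}\Big(\|B^{-1}(\xi_j-A\xi_{j+1})\|^2+\|C\xi_{j+1}\|^2\Big).$$
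Here $\xi_j$ stands for the state $j$ steps in the past. Let $\theta^*$ be the bottom of the spectrum of $\mathcal H$. Since
$$\xi_j=(A-G_0C)\xi_{j+1}+(\xi_j-A\xi_{j+1})+G_0C\xi_{j+1},$$
Young's convolution inequality gives $1/\kappa\le\theta^*\le\|\mathcal H\|\le\kappa$.

**Proposition 2.2.** *Let $\theta\ge0$. The equations*
$$U=(V^{-1}+S)^{-1},\qquad P=AUA^T+Q,\qquad V^{-1}=P^{-1}-\theta I \tag{3}$$
*have a solution $V>0$ with $Z:=UA^TP^{-1}$ Schur stable if and only if $\theta<\theta^*$. In that case $V=[(\mathcal H-\theta)^{-1}]_{00}$.*

*Proof:* For $V>0$ put $\Omega=U^{-1}+A^TQ^{-1}A$. Completing the square gives
$$\|B^{-1}(\xi_0-A\xi_1)\|^2+\xi_1^TU^{-1}\xi_1=\xi_0^TP^{-1}\xi_0+\|\xi_1-Z\xi_0\|^2_\Omega . \tag{4}$$
If $V$ solves (3), summing (4) along a sequence gives
$$\langle\xi,(\mathcal H-\theta)\xi\rangle=\xi_0^TV^{-1}\xi_0+\sum_{j\ge0}\|\xi_{j+1}-Z\xi_j\|_\Omega^2 . \tag{5}$$
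If $Z$ is stable, the right side is coercive, so $\theta<\theta^*$. Its minimum subject to $\xi_0=x$ is $x^TV^{-1}x$, which identifies $V$ by the Schur complement formula.

Conversely, let $\theta<\theta^*$ and $V=[(\mathcal H-\theta)^{-1}]_{00}$. Minimizing the left side of (5) first over $\xi_2,\xi_3,\dots$, and then over $\xi_1$ by (4), yields (3). By (5) the minimizer is $\xi_j=Z^jx$. It belongs to $\ell^2$ for every $x$, so $Z$ is stable. ∎

For $0\le\theta<\theta^*$ we put $\varepsilon=\theta^*-\theta$ and
$$G=AUC^T,\quad F=A-GC,\quad E=I-\theta P,\quad R=I+CVC^T,\quad \Phi=FE^{-1},$$
$$h(\theta)=-\log\det E,\qquad \Pi=P+\sum_{j\ge0}Z^j(V-P)(Z^T)^j .$$
From (3) we obtain
$$\begin{gathered}FV=AU,\qquad P=FVF^T+Q+GG^T,\\ E^{-1}=I+\theta V,\qquad \Phi=F+\theta AU=PZ^TP^{-1}.\end{gathered} \tag{6}$$
We shall use the elementary Lyapunov estimate
$$0<Y\le yI,\quad XYX^T\le Y-\beta I\quad\Longrightarrow\quad\sum_{j\ge0}\|X^j\|\le2(y/\beta)^{3/2}, \tag{7}$$
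valid for $\beta>0$. We have $Q\le P\le V\le I/\varepsilon$ and $\theta P<I$, hence $P\le(2/\theta^*)I$. By (6) and (7), uniformly in $\theta$,
$$\|P\|+\|G\|+\|FVF^T\|+\sum_{j\ge0}\|F^j\|\le\kappa . \tag{8}$$
Moreover $h(\theta)\le n\log(\theta^*/\varepsilon)$.

For $|z|=1$, expanding both sides with (6) shows that
$$(zI-F)(zI-F)^*-\theta(Q+GG^T)=(zI-\Phi)E(zI-\Phi)^*. \tag{9}$$
The centralized predictor
$$\hat x_{t+1}=A\hat x_t+G(y_t-C\hat x_t),\qquad\hat x_0=0, \tag{10}$$
has error map $T=(zI-F)^{-1}[\,B\;\;{-G}\,]$. Since $F$ and $\Phi$ are stable, (9) gives $\theta\|T\|_\infty^2<1$ and $\mathcal I_\theta(T)=h(\theta)$. For $\theta>0$, the worst-case error of (10) is therefore at most
$$f_c(\theta):=\frac{2Nc+h(\theta)}{N\theta}.$$

**Proposition 2.3.** *The function $\gamma(\theta)=(\theta\operatorname{tr}\Pi-h(\theta))/(2N)$ is an increasing bijection from $(0,\theta^*)$ to $(0,\infty)$. Let $\theta_c$ solve $\gamma(\theta_c)=c$. For $\theta=\theta_c$, the predictor (10) is minimax and*
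$$J(c)=f_c(\theta_c)=\operatorname{tr}\Pi/N\asymp1+c .$$
*There is an admissible model, called least favorable, under which (10) is the conditional mean and $\nu_t=y_t-C\hat x_t\sim\mathcal N(0,R)$ is independent of $Y_{t-1}$. Finally, $h$ is convex and $h'=\operatorname{tr}\Pi$.*

*Proof:* Fix $\theta\in(0,\theta^*)$, and let $\mathcal N_X$ denote the density of $\mathcal N(0,X)$. For a pair $(e,u)$ put $e^+=Fe+Bw-Gv$ and $\nu=Ce+v$. Under the density $p=\mathcal N_V(e)\mathcal N_I(u)$, (6) shows that $e^+\sim\mathcal N(0,P)$ is independent of $\nu\sim\mathcal N(0,R)$, and that $\mathbb E[e|e^+]=Ze^+$. Define
$$\tilde p(e,u)=p(e,u)\,\mathcal N_\Pi(e^+)/\mathcal N_P(e^+).$$
This changes the law of $e^+$ to $\mathcal N(0,\Pi)$ and preserves all conditional laws given $e^+$. Thus $\nu$ keeps its law and stays independent of $e^+$. The vector $e$ is centered Gaussian with covariance $V+Z(\Pi-P)Z^T=\Pi$.

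Let $x_0\sim\mathcal N(0,\Pi)$, and draw $u_t$ from $\tilde p(\,\cdot\,|\,e_t)$, where $e_t=x_t-\hat x_t$ is the error of (10). By induction, $(e_t,u_t)$ has density $\tilde p$ and is independent of $Y_{t-1}$, and $e_{t+1}$ is independent of $Y_t$. Hence (10) is the conditional mean, and no predictor has error below $\operatorname{tr}\Pi/N$. Furthermore
$$\frac{\tilde\phi_t}{\phi_t}=\frac{\mathcal N_V(e_t)\,\mathcal N_\Pi(e_{t+1})}{\mathcal N_\Pi(e_t)\,\mathcal N_P(e_{t+1})},$$
so the left side of (2) equals $N\gamma(\theta)$. For $c=\gamma(\theta)$ the model is admissible and $\operatorname{tr}\Pi/N=f_c(\theta)$. We have found a saddle point.

Running the predictor with parameter $\theta'$ against this model gives
$$\theta'\operatorname{tr}\Pi(\theta)\le2N\gamma(\theta)+h(\theta'), \tag{11}$$
that is, $h(\theta')\ge h(\theta)+(\theta'-\theta)\operatorname{tr}\Pi(\theta)$. Thus the analytic function $h$ is convex, $h'=\operatorname{tr}\Pi$, and $\gamma'=\theta h''/(2N)\ge0$. Since $\Pi\ge V\ge M^{-2}I$ and $h=\log\det(I+\theta V)$,
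$$2\gamma(\theta)\ge\theta M^{-2}-\log(1+\theta M^{-2})>0. \tag{12}$$
As $\gamma$ is analytic and $\gamma(0)=0$, it is strictly increasing.

Suppose that $\Pi$ stays bounded as $\theta\uparrow\theta^*$. Since $V-P\ge\theta P^2$, both $V$ and $\sum_jZ^j(Z^T)^j$ stay bounded. By (7), so does $\sum_j\|Z^j\|$. As $\Omega\ge V^{-1}$, (5) then bounds $\mathcal H-\theta$ away from zero, a contradiction. Hence $\operatorname{tr}\Pi\to\infty$, and $\gamma\to\infty$ by (11). Finally,
$$\max\{M^{-2},2c/\theta^*\}\le J(c)\le f_c(\theta^*/2)\le\kappa(1+c).\qquad∎$$

## III. Distributed Robust Kalman Filter

The gain $G$ is in general a full matrix. We replace it by a gain with memory, $\hat G(z)=\sum_{j\ge0}\hat G_jz^{-j}$:
$$\hat x_{t+1}=A\hat x_t+\sum_{j=0}^{t}\hat G_j\,(y_{t-j}-C\hat x_{t-j}),\qquad\hat x_0=0. \tag{13}$$
If $\hat G_j$ has range $(j+1)L$ for every $j$, induction on $t$ shows that (13) uses $L$ rounds.

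Fix $\theta\in(0,\theta^*)$. Let $\iota x=(x,0,0,\dots)$, let $\mathcal S\xi=(0,\xi_0,\xi_1,\dots)$, and put
$$\mathcal K=\mathcal H-\theta+\iota S\iota^*,\qquad \mathcal A=A\iota^*\mathcal K^{-1},\qquad \mathcal C=\mathcal K^{-1}\iota C^T .$$
The spectrum of $\mathcal K$ lies in $[\varepsilon,b]$, where $b=\|\mathcal H\|+\|S\|\le\kappa$. Each block $[\mathcal K]_{ij}$ has range two. By (5), $[\mathcal K^{-1}]_{j0}=Z^jU$. Hence, by (6), the $j$th block of $\mathcal A$ is $\Phi^{j+1}P$, and
$$G=\mathcal A\mathcal K\mathcal C,\qquad \Phi\mathcal A=\mathcal A\mathcal S . \tag{14}$$

The idea is to invert $\mathcal K$ approximately by a polynomial. The residual is then shifted by one time step and reduced again with the rounds of the next sampling interval.

Let $L\ge4$ and $m=\lfloor L/4\rfloor$. Choose a polynomial $r$ of degree at most $m$ with $r(0)=1$. Then $\mathcal P=\mathcal K^{-1}(I-r(\mathcal K))$ is a polynomial in $\mathcal K$. Define
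$$\begin{aligned}\mathcal Y_0&=\mathcal P,&\mathcal X_0&=\mathcal K-\mathcal K\mathcal Y_0\mathcal K,\\ \mathcal Y_j&=\mathcal P\mathcal S\mathcal X_{j-1}\mathcal P,\qquad&\mathcal X_j&=\mathcal S\mathcal X_{j-1}-\mathcal K\mathcal Y_j\mathcal K,\qquad j\ge1.\end{aligned} \tag{15}$$

> **Algorithm 1: Distributed robust Kalman filter with $L$ rounds**
>
> **Offline.** Given $\theta$ and $r$, compute $\hat G_j=A[\mathcal Y_j]_{00}C^T$ from (15). Each gain requires finitely many matrix products.
>
> **Innovation step.** At time $t$, node $k$ forms $\nu_{k,t}=y_{k,t}-C_{kk}\hat x_{k,t}$.
>
> **Communication step.** Each node sends $\hat x_{k,t}$ to its neighbors. Current and past innovations are relayed $L$ further hops.
>
> **Update step.** Node $k$ computes $\hat x_{k,t+1}=\sum_lA_{kl}\hat x_{l,t}+\sum_{j=0}^t\sum_l[\hat G_j]_{kl}\,\nu_{l,t-j}$.

**Proposition 3.1.** *Algorithm 1 uses $L$ rounds. Let $\omega=\max_{x\in[\varepsilon,b]}|xr(x)|$. If $\omega\le\varepsilon/5$, then $\|\mathcal X_j\|\le2^{-j}\omega$, $\|\hat G_j\|\le\kappa2^{-j}/\varepsilon$, and*
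$$(zI-\Phi)^{-1}\big(G-\hat G(z)\big)=\sum_{j\ge0}\mathcal A\mathcal X_j\mathcal C\,z^{-j-1}. \tag{16}$$

*Proof:* By induction, the blocks of $\mathcal X_j$ have range $4m(j+1)$ and those of $\mathcal Y_j$ have range $4m(j+1)-4$. So $\hat G_j$ has range $(j+1)L$.

We have $\mathcal X_0=\mathcal Kr(\mathcal K)$ and
$$\mathcal X_j=\mathcal S\mathcal X_{j-1}-(I-r(\mathcal K))\,\mathcal S\mathcal X_{j-1}\,(I-r(\mathcal K)).$$
The norm bounds follow from $\|r(\mathcal K)\|\le1/5$ and $\|\mathcal P\|\le2/\varepsilon$.

Finally $\mathcal A\mathcal K\mathcal Y_j\mathcal K\mathcal C=\hat G_j$. By (14) and (15), $\mathcal A\mathcal X_0\mathcal C=G-\hat G_0$ and $\mathcal A\mathcal X_j\mathcal C=\Phi\mathcal A\mathcal X_{j-1}\mathcal C-\hat G_j$ for $j\geq1$. This is (16). ∎

## IV. Least Favorable Performance

We first derive an upper and a lower bound on the error. The appropriate measure of the mismatch between $\hat G$ and $G$ is
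$$\chi(z)=E^{-1/2}(zI-\Phi)^{-1}\big(G-\hat G(z)\big)R^{1/2},\qquad\|\chi\|_2^2=\oint\operatorname{tr}\chi\chi^* .$$
With these weights, the constants below do not deteriorate as $\theta\uparrow\theta^*$.

**Proposition 4.1.** *Let $\theta\in(0,\theta^*)$, and let the coefficients $\hat G_j$ decay exponentially. There is $\kappa$ such that, if $\|\chi\|_\infty\le1/\kappa$, the error dynamics of (13) are stable and, under every admissible model,*
$$\overline{\mathrm{MSD}}\le f_c(\theta)+\frac{\kappa\|\chi\|_2^2}{N\theta}.$$

*Proof:* Put $\delta=G-\hat G$ and $D=zI-F-\delta C$. The error map is $T=D^{-1}[\,B\;\;{-\hat G}\,]$. By (6) and (8), the matrix $\Phi E^{1/2}=FE^{-1/2}$ has norm at most $\kappa$. Since $E\le I$ and $R\ge I$, it follows that $\|\delta\|_\infty\le\kappa\|\chi\|_\infty$. If $\|\chi\|_\infty$ is small enough, (8) gives $\|(zI-F)^{-1}\delta C\|\le1/2$ for $|z|\ge1$. Hence $D^{-1}$ is exponentially stable and $\oint\log|\det D|=0$.

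By (6), $(zI-F)C^T-\theta G=(zI-\Phi)C^T$. Together with (9), this gives the exact identity
$$D(I-\theta TT^*)D^*=(zI-\Phi)E^{1/2}(I+X)E^{1/2}(zI-\Phi)^*,$$
where
$$X=-\chi\tilde C-\tilde C^T\chi^*+\chi R^{-1/2}(CC^T-\theta I)R^{-1/2}\chi^*,\qquad\tilde C=R^{-1/2}CE^{-1/2}.$$
We have $\|\tilde C\|\le\kappa$, because $CE^{-1}C^T=CC^T+\theta CVC^T\le\kappa R$. So we may assume $\|X\|\le1/2$ on the unit circle. Then $\theta\|T\|_\infty^2<1$ and
$$\mathcal I_\theta(T)=h(\theta)-\oint\log\det(I+X)\le h(\theta)+\oint\operatorname{tr}(X^2-X).$$
Since $\chi$ is stable and strictly causal, $\oint\chi=0$. The terms linear in $\chi$ therefore vanish, and the last integral is at most $\kappa\|\chi\|_2^2$. Proposition 2.1 concludes the proof. ∎

**Proposition 4.2.** *Let $G$ be the gain at $\theta_c$. Under the least favorable model, every predictor with $L$ rounds satisfies*
$$\overline{\mathrm{MSD}}\ge J(c)+\frac1N\sum_{\operatorname{dist}(k,l)>L}\|G_{kl}\|_F^2 .$$

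*Proof:* Let $\hat x_{t+1}=A\hat x_t+G\nu_t$ be the centralized prediction, and let $g_k$ be the distributed prediction at node $k$. Since $\hat x_{t+1}$ is the conditional mean, the excess error at node $k$ is $\tilde{\mathbb E}\|\hat x_{k,t+1}-g_k\|^2$. Now $g_k$ is a function of $Y_{t-1}$ and of the $\nu_{l,t}$ with $\operatorname{dist}(k,l)\le L$. Given these variables, the covariance of the other components of $\nu_t$ is a Schur complement of $R\ge I$, and so it is at least $I$. Thus the excess is at least $\sum_{l:\operatorname{dist}(k,l)>L}\|G_{kl}\|_F^2$. ∎

### A. Convergence analysis

We can now prove the main result.

**Proposition 4.3.** *(i) There is $\kappa=\kappa(M)$ such that, for every network in $\mathbb M(M)$, every $c>0$ and every $L\ge\kappa$,*
$$\rho_L(c)\le\kappa/L^2 .$$
*(ii) For each $\varepsilon_0>0$ there is $\kappa'=\kappa'(M,\varepsilon_0)$ such that, if $\theta^*-\theta_c\ge\varepsilon_0$ and $L\ge\kappa'$, then $\rho_L(c)\le\kappa'e^{-L/\kappa'}$.*

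*Both bounds are achieved by Algorithm 1.*

*Proof:* We first bound the outer factors in (16). For $0<x<\varepsilon$,
$$U(\theta+x)=\iota^*(\mathcal K-x)^{-1}\iota\ \ge\ U(\theta)+x\,\iota^*\mathcal K^{-2}\iota .$$
On the other hand $P(\theta+x)\le I/(\theta+x)$ and $CU(\theta+x)C^T\le I$. Letting $x\uparrow\varepsilon$, we obtain
$$\varepsilon\mathcal A\mathcal A^*\le\frac{I}{\theta^*}-P\le\frac{E}{\theta^*},\qquad \varepsilon\,\mathcal C^*\mathcal C\le I-CUC^T=R^{-1}. \tag{17}$$
Moreover $dP/d\theta=\mathcal A\mathcal A^*$, so that $\operatorname{tr}\Pi=h'=\operatorname{tr}[E^{-1}(P+\theta\mathcal A\mathcal A^*)]$. Since $\max\{\theta,\varepsilon\}\ge\theta^*/2$ and $\operatorname{tr}\Pi\ge n/\kappa$,
$$\operatorname{tr}(E^{-1}\mathcal A\mathcal A^*)\le\min\Big\{\frac{\operatorname{tr}\Pi}\theta,\frac n{\theta^*\varepsilon}\Big\}\le\kappa\operatorname{tr}\Pi. \tag{18}$$
If $\omega\le\varepsilon/5$, then (16)–(18) give
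$$\|\chi\|_\infty\le\kappa\omega/\varepsilon,\qquad\|\chi\|_2^2\le\kappa\omega^2\operatorname{tr}\Pi/\varepsilon .$$
By Proposition 4.1, whenever $\omega\le\varepsilon/\kappa$,
$$J_L(c)\le f_c(\theta)+\frac{\kappa\omega^2}{\theta\varepsilon}\,\frac{\operatorname{tr}\Pi(\theta)}N . \tag{19}$$

Next we choose $\theta$. Let $0<\eta\le1/2$, let $\theta'\in[(1-\eta)\theta_c,\theta_c]$, and take $\theta=\max\{\theta',\eta\theta^*\}$. We claim that
$$f_c(\theta)\le\frac{J(c)}{1-\eta},\qquad\operatorname{tr}\Pi(\theta)\le\kappa NJ(c). \tag{20}$$
If $\theta\le\theta_c$, both inequalities follow from the monotonicity of $h$ and $h'$. Otherwise $\theta=\eta\theta^*$. Then $\mathcal H-\theta\ge(1-\eta)\mathcal H$, and
$$\frac{h(\theta)}\theta\le\operatorname{tr}V(\theta)\le\frac{\operatorname{tr}V(0)}{1-\eta}=\frac{h'(0)}{1-\eta}\le\frac{h(\theta_c)}{(1-\eta)\theta_c}.$$
Also $h'(\theta)\le4h(3\theta^*/4)/\theta^*\le\kappa N$ by convexity. This proves (20).

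For (i), define $r$ by
$$r(b\sin^2\varphi)=\left(\frac{\sin((m+1)\varphi)}{(m+1)\sin\varphi}\right)^2 .$$
This is a polynomial of degree $m$ with $r(0)=1$, and $\omega\le b/(m+1)^2\le16b/L^2$. Take $\eta=\kappa_1/L^2$ and $\theta'=(1-\eta)\theta_c$. Then $\theta,\varepsilon\ge\eta\theta^*$, and so $\theta\varepsilon\ge\eta(\theta^*)^2/2$. For $\kappa_1$ large enough, the condition $\omega\le\varepsilon/\kappa$ holds. When $L^2\ge2\kappa_1$, (19) and (20) give $\rho_L(c)\le\kappa/L^2$.

For (ii), take $r(x)=(1-x/b)^m$, $\theta'=\theta_c$ and $\eta=e^{-m\varepsilon_1/b}$, where $\varepsilon_1=\min\{\varepsilon_0,\theta^*/2\}$. For large $L$ we have $\varepsilon\ge\varepsilon_1$ and $\omega\le b\eta$. Then (19) and (20) give $\rho_L(c)\le\kappa'\eta$. ∎

*Remark 2:* A memory of $L$ steps suffices. Indeed $\sum_{j\geq0}\Phi^jP^2(\Phi^T)^j=P^2+\mathcal A\mathcal A^*\le(\kappa/\varepsilon)I$, so $\sum_j\|\Phi^j\|\le\kappa\varepsilon^{-3/2}$ by (7). Also $\|E^{-1}\|,\|R\|\le\kappa/\varepsilon$. Dropping the gains with $j\ge L$ therefore changes $\chi$ by at most $\kappa\varepsilon^{-7/2}2^{-L}$ in the supremum norm. With the above choices of $\theta$, both bounds persist.

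For a family of networks in $\mathbb M(M)$, define the *critical tolerance*
$$c^*=\sup\{c>0:\ \inf(\theta^*-\theta_c)>0\},$$
where the infimum is over the family. By (12), $c^*\ge1/\kappa$. For each $c<c^*$, Proposition 4.3 shows that the price decays exponentially, uniformly over the family.

### B. Phase transition under large deviations

We now show that exponential decay can stop at a finite tolerance in a basic physical model. Consider a sequence of networks with $N\to\infty$. Each carries a symmetric, positive semidefinite, stochastic matrix $W$ of range one. We say that the sequence has *dimension* $d\ge1$ if, for some $\kappa_0$, all nodes $k$ and all $j\ge1$,
$$\#\{l:\operatorname{dist}(k,l)\le j\}\le\kappa_0j^d,\qquad\frac{j^{-d/2}}{\kappa_0}\le[W^j]_{kk}\le\frac1N+\kappa_0j^{-d/2}. \tag{21}$$
These are the usual volume and return probability estimates. They hold, for instance, for the lazy random walk on $d$-dimensional tori. The model is a diffusing scalar field:
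$$A=aW,\quad B=I,\quad C=\sqrt s\,I,\qquad0<a<1,\quad0<s<a(1-a). \tag{22}$$
The last inequality says that each measurement is weak. It holds when a damped continuous-time diffusion observed in white noise is discretized with a small step, since $1-a$ is of first order in the step and $s$ is of second order. In this subsection and in Section V-A, $\kappa$ may depend on $a,s,d,\kappa_0$.

**Proposition 4.4.** *Assume (21) and (22).*

*(i) The critical tolerance $c^*$ is finite if and only if $d>1$.*

*(ii) If $c>c^*$, then for every $L\ge1$,*
$$\limsup_{N\to\infty}\rho_L(c)\ge\frac{L^{-(d+2)}}{\kappa(1+c)} .$$

*(iii) For every network of the sequence, every $c>0$ and every $L\ge\kappa$, we have $\rho_L(c)\le\kappa L^{-(d+2)}$.*

*Proof:* We first solve (3) on the eigenspace of each eigenvalue $\lambda\in[0,1]$ of $W$. By (21), the eigenvalue $1$ is simple. Put $\alpha=a\lambda$, $\sigma=\theta-s$ and $\sigma^*=(1-a)^2$. For $0<\sigma<\sigma^*$, let $\zeta\in[0,1)$ solve
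$$\alpha(1+\zeta^2)=(1+\alpha^2-\sigma)\zeta. \tag{23}$$
Substitution in (3) shows that
$$P=\frac1{1-\alpha\zeta},\qquad V^{-1}=1-\theta-\alpha\zeta,\qquad Z=\Phi=\zeta,\qquad G=\frac{\sqrt s\,\zeta}{1-\alpha\zeta}.$$
Here $V^{-1}\ge a(1-a)-s>0$. For $\lambda=1$ we have $\zeta\to1$ as $\sigma\uparrow\sigma^*$. Proposition 2.2 therefore gives $\theta^*=s+\sigma^*$.

Let $\theta\ge\theta_0:=s+\sigma^*/2$. Then $P$, $V$, $V-P$, $E$ and $R$ are all of order one. From (23),
$$(1-\zeta)^2=\frac{1+\zeta^2}{1+\alpha^2-\sigma}\big[\varepsilon+a(1-\lambda)(2-a-\alpha)\big]\asymp\varepsilon+1-\lambda .$$
Consequently
$$\Pi(\lambda)=P+\frac{V-P}{1-\zeta^2}\asymp(\varepsilon+1-\lambda)^{-1/2}\asymp\sum_{j\ge0}\frac{\lambda^j}{(1+\varepsilon)^j\sqrt{j+1}} . \tag{24}$$

*Proof of (i).* If $d>1$, then (21) and (24) give $N^{-1}\sum_{\lambda<1}\Pi(\lambda)\le\kappa$. Hence, for $\theta\ge\theta_0$,
$$\gamma(\theta)\le\kappa\Big(1+\frac1{N\sqrt\varepsilon}\Big).$$
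For $c$ larger than a constant, this forces $\theta^*-\theta_c\le N^{-2}$, and so $c^*<\infty$.

If $d=1$, then (21) and (24) give $\operatorname{tr}\Pi/N\ge\kappa^{-1}\log(1/\varepsilon)$. Since $J(c)\le\kappa(1+c)$, we get $\theta^*-\theta_c\ge\min\{\sigma^*/2,e^{-\kappa(1+c)}\}$, and so $c^*=\infty$.

*An integral formula for the gain.* By (23), $g=G/\sqrt s$ satisfies $\zeta=\alpha+\sigma g$, and therefore $\alpha\sigma g^2-(1-\sigma-\alpha^2)g+\alpha=0$. With $x_\pm=(1\pm\sqrt\sigma)^2$, the root which vanishes at $\alpha=0$ is
$$g=\frac{1-\sigma-\alpha^2-\sqrt{(x_--\alpha^2)(x_+-\alpha^2)}}{2\sigma\alpha}=\alpha\int_{x_-}^{x_+}\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\sigma x\,(x-\alpha^2)}\,dx .$$
The second equality is the formula for the Stieltjes transform of the Marchenko–Pastur law [17]. Note that $x_-\downarrow a^2$ as $\theta\uparrow\theta^*$. Rescaling $x$ by $a^2$, we obtain
$$G(\lambda)=\lambda\int\frac{d\mu(x)}{x-\lambda^2}, \tag{25}$$
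where $\mu$ is a positive measure with compact support in $(1,4/a^2]$ and density at most $\kappa\sqrt{x-1}$. As $\theta\uparrow\theta^*$, the density converges to one of order $\sqrt{x-1}$ near $x=1$.

*Proof of (ii).* By (25),
$$G=\sum_{i\ge0}g_iW^{2i+1},\qquad g_i=\int x^{-i-1}d\mu(x)\ge0 .$$
As $\theta\uparrow\theta^*$, each $g_i$ tends to a limit which is at least $(i+1)^{-3/2}/\kappa$. Since $c>c^*$, we have $\theta_c\to\theta^*$ along a subsequence of networks. Fix an integer $m\geq1$. Far enough along this subsequence we have, entrywise,
$$G\ge\frac{X}{\kappa\sqrt m},\qquad X:=\frac1m\sum_{i=m}^{2m-1}W^{2i+1}.$$
By (21), $\sum_lX_{kl}^2=[X^2]_{kk}\ge m^{-d/2}/\kappa$. Since $X$ is positive semidefinite, (21) also gives $X_{kl}\le\kappa m^{-d/2}$ for large $N$. The nodes within distance $L$ of $k$ thus contribute at most $\kappa L^dm^{-d}$ to $\sum_lX_{kl}^2$. If $m=\lceil\kappa_1L^2\rceil$ with $\kappa_1$ large, this is at most half of the sum. Hence
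$$\sum_{l:\operatorname{dist}(k,l)>L}G_{kl}^2\ge m^{-1-d/2}/\kappa\ge L^{-(d+2)}/\kappa .$$
Propositions 4.2 and 2.3 give (ii).

*Proof of (iii).* If $\theta_c<\theta_0$, we apply Proposition 4.3(ii). Otherwise take $\theta=\theta_c$. Fix an integer $p\ge1+d/2$. For $m\ge1$ put $q=\lceil m/(2p)\rceil$ and
$$\psi(x)=(1-x)\,\mathsf U_{q-1}(\sqrt x)^{2p},\qquad \pi_m(\lambda)=\lambda\int\frac{1-\psi(\lambda^2)/\psi(x)}{x-\lambda^2}\,d\mu(x),$$
where $\mathsf U_{q-1}$ is the Chebyshev polynomial of the second kind. Then $\pi_m$ is a polynomial of degree at most $2p(q-1)+1\le m$.

Let $\beta=\sqrt{1-\lambda^2}$. We have $|\mathsf U_{q-1}(\lambda)|\le\min\{q,1/\beta\}$, and $\mathsf U_{q-1}(\sqrt x)\ge q$ for $x\ge1$. So the remainder $\Delta_m=G-\pi_m$ satisfies
$$|\Delta_m(\lambda)|\le\frac{\kappa}{(1+m\beta)^{2p}}\int_0^\infty\frac{\beta^2\,dx}{\sqrt x\,(x+\beta^2)}\le\frac{\kappa\beta}{(1+m\beta)^{2p}}. \tag{26}$$
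For a fixed $\theta<\theta^*$, it also decays exponentially in $m$, because the support of $\mu$ is separated from $1$.

Using (21) with $j=2\lceil\eta^{-2}\rceil$ when $\eta\le1/2$, we obtain for all $\eta>0$ the eigenvalue count
$$N^{-1}\#\{\lambda<1:\ \beta\le\eta\}\le\kappa\eta^d. \tag{27}$$
By (26), and by (27) summed over dyadic ranges of $\beta$,
$$\sum_{j\ge1}|\Delta_{jL}(\lambda)|\le\frac\kappa L,\qquad\frac1N\sum_\lambda\Delta_m(\lambda)^2\le\kappa m^{-(d+2)}. \tag{28}$$

Now use (13) with $\hat G_j=\pi_{(j+1)L}(W)-\pi_{jL}(W)$, where $\pi_0=0$. This gain has range $(j+1)L$, and
$$G-\hat G(z)=(z-1)\sum_{j\ge1}\Delta_{jL}(W)z^{-j}.$$
On the unit circle $|z-1|\le2|z-\zeta|$. So (28) and Parseval's identity give
$$\|\chi\|_\infty\le\kappa/L,\qquad\|\chi\|_2^2\le\kappa N\sum_{j\ge1}(jL)^{-(d+2)}.$$
Since $\theta\ge\theta_0$ and $f_c(\theta)=J(c)$, Proposition 4.1 gives (iii). ∎

## V. Examples

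### A. A diffusing field on a torus

Take (22) on tori of dimension $d\ge2$ and growing side, with the lazy random walk. The eigenvalues of $W$ are the values of $\lambda(\varphi)=1-d^{-1}\sum_{i=1}^d\sin^2(\varphi_i/2)$ on a uniform grid in $[0,2\pi)^d$. With the formulas of Section IV-B, put
$$\gamma_\theta(\lambda)=\tfrac12\big[\theta\Pi(\lambda)+\log(1-\theta P(\lambda))\big].$$
For $\lambda<1$ this extends continuously to $\theta=\theta^*$.

**Proposition 5.1.** *For this family,*
$$c^*=\frac1{(2\pi)^d}\int\gamma_{\theta^*}(\lambda(\varphi))\,d\varphi .$$
*If $c>c^*$, then $\theta_c\to\theta^*$ as $N\to\infty$. Under the least favorable model, the variance of the network average of the centralized prediction errors tends to $2(c-c^*)/\theta^*$ if $c>c^*$, and to zero if $c<c^*$.*

*Proof:* Let $\bar c$ denote the stated integral. We have $\gamma(\theta)=N^{-1}\sum_\lambda\gamma_\theta(\lambda)$. By (24) and (27), the eigenvalues $\lambda<1$ with $\beta\le\eta$ contribute at most $\kappa\eta^{d-1}$, uniformly in $\theta\geq\theta_0$. So, if $\theta_N\to\theta\in(\theta_0,\theta^*]$, the contribution of all $\lambda<1$ to $\gamma(\theta_N)$ converges to the mean of $\gamma_\theta(\lambda(\varphi))$.

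For fixed $\theta<\theta^*$, the term $\lambda=1$ is $O(1/N)$. Thus $\gamma(\theta)$ converges to a limit which increases to $\bar c$ as $\theta\uparrow\theta^*$. It follows that $\theta_c$ stays away from $\theta^*$ if $c<\bar c$, and tends to $\theta^*$ if $c>\bar c$. Hence $c^*=\bar c$.

The variance in question is $\Pi(1)/N$. If $c<c^*$, then $\Pi(1)$ is bounded. If $c>c^*$, then $\gamma_{\theta_c}(1)/N\to c-c^*$, and the logarithmic term is bounded. ∎

Above $c^*$, therefore, the limiting minimax gain no longer changes with the tolerance. The adversary spends the whole excess budget on one error which is coherent across the network.

### B. A network on which the price is of order $L^{-2}$

**Proposition 5.2.** *There are absolute constants $c_1$ and $\kappa$ with the following property. For every $L\ge1$, some network in $\mathbb M(9)$ satisfies*
$$\rho_L(c)\ge\frac1{\kappa(1+c)L^2}\qquad\text{for all }c\ge c_1 .$$

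*Proof:* Take a ring of $\ell=2000L$ nodes, each with four scalar states, and let $\Sigma$ be the cyclic shift. With $x^{(i)}_t\in\mathbb R^\ell$, the model is
$$\begin{aligned}x^{(1)}_{t+1}&=w^{(1)}_t,&x^{(2)}_{t+1}&=\tfrac34(I+\Sigma)x^{(1)}_t+w^{(2)}_t,\\x^{(3)}_{t+1}&=\tfrac14(I-\Sigma)x^{(2)}_t+w^{(3)}_t,\qquad&x^{(4)}_{t+1}&=x^{(3)}_t+w^{(4)}_t,\end{aligned}$$
and $y_t=x^{(3)}_t+v_t$. Attach to one node a path of $\ell^2$ further nodes with scalar states, on which $A=0$, $B=I$ and $C=0$. Then $N=\ell+\ell^2$. Since $A^4=0$ and $\|A\|\le3/2$, the network belongs to $\mathbb M(9)$ with $G_0=0$. The added nodes have zero gain and $\Pi=1/(1-\theta)$.

On the ring we use the Fourier modes $\varphi\in2\pi\mathbb Z/\ell$, and write $q=\sin^2(\varphi/2)$. Let $\theta=\frac14-\varepsilon$ with $0<\varepsilon\le\frac1{20}$. In each mode, (3) has the diagonal solution given by $V_i=P_i/(1-\theta P_i)$ and
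$$P_1=1,\qquad P_2=1+\tfrac94(1-q)V_1,\qquad P_3=1+\tfrac14qV_2,\qquad P_4=1+U_3,$$
where
$$V_2=\frac{1-\theta+\frac94(1-q)}{\varepsilon(4-\theta)+\frac94\theta q},\qquad U_3=\frac1{1-\theta+1/P_3}.$$
Since $qV_2<7$, we have $P_3<11/4$ and $1/2<U_3<1$. Thus $V>0$, and $V_1,V_3,V_4$ are bounded. The matrix $Z$ is nilpotent, and $V_2\to\infty$ at $q=0$ as $\varepsilon\to0$. Hence $\theta^*=1/4$.

The only possibly nonzero entries of $Z$ are $Z_{12}$, $Z_{23}$ and $Z_{34}$. The first and last are bounded, while $|Z_{23}|^2\le qV_2^2/4\le2V_2$. Each mode therefore contributes at most $\kappa(1+V_2)\le\kappa/(\varepsilon+q)$ to $\operatorname{tr}\Pi$. For $\varepsilon=\varepsilon_0:=\sin^2(\pi/\ell)$, summing over the modes gives $\operatorname{tr}\Pi\le\kappa\ell^2$. So $\gamma(\frac14-\varepsilon_0)\le c_1$ for an absolute constant $c_1$. For every $c\ge c_1$, it follows that $\theta^*-\theta_c\le\varepsilon_0$.

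Take $\theta=\theta_c$. The gain acts only on $x^{(4)}$, through the circulant matrix with symbol $U_3(\varphi)$. At $\varphi=0$ we have $P_3=1$. At $\varphi_1=2\pi/\ell$ we have $q=\varepsilon_0\ge\varepsilon$, so $qV_2\ge3/5$ and $P_3\ge23/20$. Consequently
$$U_3(\varphi_1)-U_3(0)=\big(1-1/P_3(\varphi_1)\big)U_3(\varphi_1)U_3(0)>\tfrac1{32}. \tag{29}$$

Let $\Gamma(\varphi)$ be the symbol of the part of this circulant matrix within distance $L$. It is a trigonometric polynomial of degree at most $L$, and
$$\sum_{\operatorname{dist}(k,l)>L}\|G_{kl}\|_F^2=\sum_\varphi|U_3(\varphi)-\Gamma(\varphi)|^2 .$$
Suppose that this sum is at most $10^{-4}$. Then $|U_3-\Gamma|\le1/100$ at every mode. Bernstein's inequality $\|\Gamma'\|_\infty\le L\|\Gamma\|_\infty$ gives $\|\Gamma\|_\infty\le2+(\pi L/\ell)\|\Gamma\|_\infty$, hence $\|\Gamma\|_\infty\le3$. Applying it again,
$$U_3(\varphi_1)-U_3(0)\le\frac2{100}+\frac{6\pi}{2000}<\frac1{32},$$
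which contradicts (29). By Proposition 4.2, $J_L(c)-J(c)\ge10^{-4}/N$. The claim follows from $N\le\kappa L^2$ and $J(c)\le\kappa(1+c)$. ∎

Together, Propositions 4.3 and 5.2 show that, for fixed $M\ge9$ and $c\ge c_1$,
$$\sup_{\mathbb M(M)}\rho_L(c)=\Theta(L^{-2})\qquad\text{as }L\to\infty .$$

## VI. Conclusions

We have determined the cost of distributing the minimax Kalman predictor over a network with a spatially distributed state. For uniformly bounded and detectable local models, $L$ rounds give a relative loss $O(L^{-2})$ on every graph and at every tolerance, and this rate is sharp over the class for large tolerances. The exponential rate familiar from exact models survives below a critical tolerance. For a weakly observed diffusing field in dimension $d>1$, it gives way above that tolerance to the rate $L^{-(d+2)}$.

We have counted rounds only. The length of the messages is unrestricted, and the scalars $\theta$ and $b$ are computed offline from the global model. Limited message sizes and the common-state setting of [13] are not covered by these results.

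## References

[1] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2007.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion strategies for distributed Kalman filtering and smoothing," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] U. A. Khan and J. M. F. Moura, "Distributing the Kalman filter for large-scale systems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[5] J. Arbelaiz, B. Bamieh, A. E. Hosoi, and A. Jadbabaie, "Optimal estimation in spatially distributed systems: How far to share measurements from?" *IEEE Trans. Autom. Control*, 2025.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023; arXiv:2204.05551.

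[7] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[8] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[9] P. Whittle, *Risk-Sensitive Optimal Control*. Wiley, 1990.

[10] R. K. Boel, M. R. James, and I. R. Petersen, "Robustness and risk-sensitive filtering," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[11] M.-G. Yoon, V. A. Ugrinovskii, and I. R. Petersen, "Robust finite horizon minimax filtering for discrete-time stochastic uncertain systems," *Syst. Control Lett.*, vol. 52, 2004.

[12] B. C. Levy and R. Nikoukhah, "Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Autom. Control*, vol. 58, 2013; arXiv:1004.2519.

[13] M. Zorzi, "Distributed Kalman filtering under model uncertainty," arXiv:1907.06049, 2019.

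[14] D. Mustafa and K. Glover, *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

[15] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[16] T. H. Berlin and M. Kac, "The spherical model of a ferromagnet," *Phys. Rev.*, vol. 86, 1952.

[17] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, 1967.
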